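\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\vx}{\underline{\boldsymbol{x}}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}
\title{The Optimal Hanson-Wright Constant for Gaussian and Strictly Sub-Gaussian Quadratic Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best constant in the Hanson-Wright inequality (HWI) in two settings. For a standard Gaussian vector, Moshksar obtained the constant $0.1457$ for symmetric matrices and $0.1524$ for positive-semidefinite ones. For independent unit-variance coordinates with sub-Gaussian variance proxy one, a bound of Sk\'orski yields $0.134$. We prove that HWI holds with the constant $\frac{1-\ln 2}{2}\approx0.1534$ for all symmetric matrices and all vectors in this larger class, and also for their martingale analogues. This value is optimal for each individual law in the class. For Gaussian vectors, we then find the optimal constant $\kappa_d$ over symmetric matrices of rank at most $d$, for every $d$. It equals $\frac12$ for $d=1,2$ and is $\frac{1-\ln2}{2}+\frac{\ln(\pi d)}{2d}+O(d^{-2})$ for large $d$.
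\end{abstract}

\section{Introduction}
\subsection{Summary of prior art}
Let $A\ne0$ be a real symmetric $n\times n$ matrix with Hilbert-Schmidt norm $\|A\|_2$ and operator norm $\|A\|$. Let $\vx$ be a centered random vector with identity covariance. For $t>0$, write
\begin{align}
\label{defs}
\bD=\vx\T A\vx-\tr(A),\qquad m=\min\Big\{\frac{t^2}{\|A\|_2^2},\frac{t}{\|A\|}\Big\}.
\end{align}
The Hanson-Wright inequality (HWI) with constant $\kappa$ is the bound
\begin{align}
\label{HW}
\Pr(\bD>t)\le e^{-\kappa m},\qquad t>0.
\end{align}
Bounds of this form go back to \cite{HW,RV}, where the constant is left unspecified. For a standard Gaussian vector, Giraud \cite{Giraud} gives $\kappa=\frac18$. The inequality of Laurent and Massart \cite{LM} leads to $\kappa=1-\frac{\sqrt3}{2}\approx0.134$ when $A$ is positive-semidefinite. Moshksar \cite[Propositions 1 and 3]{Mosh} raised these values to $0.1457$ for symmetric $A$ and to $\frac{9-\sqrt{17}}{32}\approx0.1524$ for positive-semidefinite $A$.

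We call a random variable $\bx$ \emph{strictly sub-Gaussian} if
\begin{align}
\label{ssg}
\E[\bx^2]=1\quad\text{and}\quad \E[e^{u\bx}]\le e^{u^2/2}\ \text{ for all }u\in\mathbb{R}.
\end{align}
Standard normal variables, random signs and uniform variables on $[-\sqrt3,\sqrt3]$ are examples. Symmetry is not required. For independent coordinates of this kind and positive-semidefinite $A$, the argument of Hsu, Kakade and Zhang \cite{HKZ} bounds $\E[e^{\bD}]$ by its Gaussian value. This comparison fails for indefinite $A$. Sk\'orski \cite{Sk} recently proved that nevertheless
\begin{align}
\label{Sk}
\ln\E[e^{\bD}]\le\frac{\|A\|_2^2}{1-2\|A\|},\qquad \|A\|<\frac12,
\end{align}
for all symmetric $A$. This extends the Laurent-Massart bound and gives HWI with $\kappa=1-\frac{\sqrt3}2$.

A separate line of work compares the tails of Gaussian quadratic forms directly, by perturbing their eigenvalues \cite{SB,RS,Hall}. Hallman \cite{Hall} shows that, for given $\|A\|$ and $\|A\|_2$, a gamma tail dominates beyond some threshold, and he conjectures an explicit bound on that threshold.

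\subsection{Contributions and main results}
\label{1B}
There are two main results.
\begin{enumerate}
\item We find the optimal dimension-free constant. It exceeds both constants of \cite{Mosh}, and it requires neither Gaussianity nor independence.
\begin{proposition}
\label{prop1}
Suppose that, for each $i$, the conditional law of $\bx_i$ given $\bx_1,\dots,\bx_{i-1}$ is almost surely strictly sub-Gaussian. Then
\begin{align}
\label{mgf}
\ln\E[e^{\bD}]\le(8\ln2-4)\|A\|_2^2\qquad\text{whenever }\|A\|\le\frac14,
\end{align}
and HWI holds for every symmetric $A$ with the constant
\begin{align}
\kappa_\infty=\frac{1-\ln2}{2}\approx0.1534.
\end{align}
Conversely, let the coordinates be independent copies of any fixed strictly sub-Gaussian variable. Then no $\kappa>\kappa_\infty$ is valid for all $n$, $A$ and $t$, even if the right-hand side of (\ref{HW}) is multiplied by a constant.
\end{proposition}
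\begin{proof}
See Section~\ref{sec3}.
\end{proof}

\item For Gaussian vectors, we find the optimal constant in the regime of bounded rank, which is the regime studied in \cite{Mosh}. For real $d\ge1$, define
\begin{align}
\label{kd}
G_d(t)=\Pr(\chi^2_d>d+t),\qquad \kappa_d=\inf_{t\ge d}\frac{-\ln G_d(t)}{t}.
\end{align}
\begin{proposition}
\label{prop2}
Let $\vx$ be standard Gaussian and let $d\ge1$ be an integer. HWI holds with the constant $\kappa_d$ for every symmetric $A$ such that $\|A\|_2^2\le d\|A\|^2$, and in particular for every symmetric $A$ of rank at most $d$. No larger constant is valid for $A=I_d$. The sequence $\kappa_d$ is non-increasing, $\kappa_1=\kappa_2=\frac12$, and for $d\ge25$ we have $\kappa_d=-\frac1d\ln\Pr(\chi_d^2>2d)$ and
\begin{align}
\label{asym}
0<\kappa_d-\kappa_\infty-\frac{\ln(\pi d)}{2d}\le\frac{25}{6d^2}.
\end{align}
\end{proposition}
\begin{proof}
See Section~\ref{sec4}.
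\end{proof}
\end{enumerate}

\subsection{Notation}
We use boldface for random variables and an underline for vectors. We write $a_+=\max\{a,0\}$, and $\delta_a$ is the unit mass at $a$. The variable $\bxi$ is standard normal, and $\bg_v$ has the gamma distribution with shape $v$ and scale one, so that $2\bg_{d/2}\sim\chi^2_d$. These auxiliary variables are always independent of everything else. Finally,
\begin{align}
\label{fh}
f(\lambda)=-\lambda-\frac12\ln(1-2\lambda),\qquad h(\lambda)=\Big(\int_0^1\frac{2\tau\,d\tau}{1-2\lambda\tau}\Big)^{-1},\qquad\lambda<\frac12.
\end{align}
Integration shows that $f(\lambda)=\lambda^2/h(\lambda)$. The function $h$ is positive and decreasing. It is also concave, being a harmonic mean of positive affine functions. We set
\begin{align}
c=\frac1{h(1/4)}=8\ln2-4=1.5451\ldots.
\end{align}

\section{Analysis of the results in Subsection~\ref{1B}}
\subsection{The dimension-free constant}
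The Gaussian case of (\ref{mgf}) is elementary. If $\lambda_i\le\frac14$ are the eigenvalues of $A$, then $\ln\E[e^{\bD}]=\sum_if(\lambda_i)\le c\sum_i\lambda_i^2$. Equality holds when $4A$ is an orthogonal projection, so a proof for other laws cannot afford any loss at these matrices.

The obstacle is the negative part of the diagonal. For example, let
\begin{align}
A=\frac1{20}\begin{bmatrix}-1&4\\4&-1\end{bmatrix},\qquad\|A\|=\frac14.
\end{align}
Random signs give $\E[e^{\bD}]=\cosh(0.4)>1.081$, whereas a Gaussian vector gives $e^{0.1}/\sqrt{1.05}<1.079$. Thus the Gaussian vector is not the worst case for a given matrix. Proposition~\ref{prop1} shows that it does determine the constant in HWI.

At $\|A\|=\frac14$, inequality (\ref{mgf}) lowers the coefficient $2$ in (\ref{Sk}) to its optimal value $c$. The tail bound derived from (\ref{Sk}) has a different shape from (\ref{HW}), and it remains the better one when $t\|A\|/\|A\|_2^2$ is very small or very large.

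\subsection{Dependence on the rank}
The following rounded values of (\ref{kd}) are given for illustration and are not used in the proofs.
\begin{center}
\begin{tabular}{c|ccccccccc}
$d$&$1,2$&$3$&$4$&$6$&$10$&$25$&$100$&$1000$&$\infty$\\\hline
$\kappa_d$&$0.5$&$0.494$&$0.470$&$0.420$&$0.349$&$0.246$&$0.183$&$0.157$&$0.153$
\end{tabular}
\end{center}
For rank at most four, the optimal exponent is more than three times the one in \cite[Proposition 1]{Mosh}. Since the extremal matrix is $I_d$, the symmetric and positive-semidefinite cases have the same optimal constant in every dimension.

\section{Proof of Proposition~\ref{prop1}}
\label{sec3}
We follow the scheme of Sk\'orski \cite{Sk}, who splits off the negative diagonal and replaces the coordinates by Gaussian variables of reduced variance. The Cauchy-Schwarz argument in Step 3 is also his. Two new ingredients make the scheme exact. One is the use of the concavity of $h$, in place of an upper bound on $f$. The other is the following one-dimensional estimate.

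\begin{lemma}
\label{tilt}
Let $q(s)=1-\frac{11}{12}s$. If $\bx$ is strictly sub-Gaussian, $0\le s\le\frac14$ and $u\in\mathbb{R}$, then
\begin{align}
\ln\E\big[e^{u\bx-s(\bx^2-1)}\big]\le cs^2+\frac{q(s)u^2}{2}.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{A1}.
\end{proof}

Let $\|A\|\le\frac14$. Put $s_i=(-A_{ii})_+\in[0,\frac14]$, $q_i=q(s_i)$ and
\begin{align}
B=A+\mathrm{diag}(s_1,\dots,s_n),\qquad Q=\mathrm{diag}(q_1,\dots,q_n),\qquad K=Q^{1/2}BQ^{1/2}.
\end{align}
For each $i$, either $B_{ii}=0$, or $B_{ii}>0$ and $s_i=0$. Hence $\tr(K)=\tr(B)$ and
\begin{align}
\label{split}
\|A\|_2^2=\|B\|_2^2+\sum_is_i^2,\qquad\bD=\vx\T B\vx-\tr(B)-\sum_is_i(\bx_i^2-1).
\end{align}
Let $\mu_j$ be the eigenvalues of $K$, with orthonormal eigenvectors $\underline v_j=(v_{ji})_i$. Since $B\preceq\mathrm{diag}(\frac14+s_i)$,
\begin{align}
\label{mu}
\mu_j\le\sum_iv_{ji}^2\,\ell(s_i)<\frac12,\qquad\text{where }\ell(s)=q(s)\Big(\frac14+s\Big).
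\end{align}

\emph{Step 1: Gaussian replacement.} Let $\bz_i\sim N(0,q_i)$ be independent of each other and of $\vx$. For strictly sub-Gaussian $\bx$ and real $u$,
\begin{align}
\label{swap}
\E\big[e^{u\bx+B_{ii}\bx^2-s_i(\bx^2-1)}\big]\le e^{cs_i^2}\,\E\big[e^{u\bz_i+B_{ii}\bz_i^2}\big].
\end{align}
If $B_{ii}=0$, this is Lemma~\ref{tilt}. Otherwise $s_i=0$ and $q_i=1$. In that case we write $e^{B_{ii}x^2}=\E[e^{\sqrt{2B_{ii}}\,\bxi x}]$, as in \cite{HKZ}, and apply (\ref{ssg}) for each value of $\bxi$.

Apply (\ref{swap}) for $i=n,n-1,\dots,1$, each time conditioning on $\bx_1,\dots,\bx_{i-1},\bz_{i+1},\dots,\bz_n$. Evaluating the resulting Gaussian integral gives
\begin{align}
\label{gauss}
\ln\E[e^{\bD}]\le c\sum_is_i^2+\sum_jf(\mu_j).
\end{align}

\emph{Step 2: A scalar inequality.} We claim that
\begin{align}
\label{scalar}
q(s)^2\le c\,h(\ell(s)),\qquad0\le s\le\frac14.
\end{align}
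This is equivalent to $f(\ell(s))\le c(\frac14+s)^2$, which is an equality at $s=0$. Since $f'(\lambda)=\frac{2\lambda}{1-2\lambda}$, comparing derivatives reduces the claim to $q\ell'\le c(1-2\ell)$. We have $\ell(s)=\frac14+\frac{37}{48}s-\frac{11}{12}s^2$ and $c>\frac{37}{24}$. It therefore suffices that
\begin{align}
\Big(1-\frac{11}{12}s\Big)\Big(1-\frac{88}{37}s\Big)\le1-\frac{37}{12}s+\frac{11}{3}s^2,
\end{align}
and this holds coefficient by coefficient.

\emph{Step 3: Summing over the eigenvalues.} Let $d_j=\underline v_j\T Q^2\underline v_j>0$. As $h$ is decreasing and concave, (\ref{mu}) and (\ref{scalar}) give
\begin{align}
c\,h(\mu_j)\ge c\sum_iv_{ji}^2h(\ell(s_i))\ge d_j.
\end{align}
Thus $\sum_jf(\mu_j)\le c\,\Sigma$, where $\Sigma=\sum_j\mu_j^2/d_j$. The symmetric matrix $M=\sum_j\frac{\mu_j}{d_j}\underline v_j\underline v_j\T$ satisfies $\tr(KM)=\tr(Q^2M^2)=\Sigma$. By the Cauchy-Schwarz inequality and $2q_iq_k\le q_i^2+q_k^2$,
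\begin{align}
\Sigma^2=\Big(\sum_{i,k}B_{ik}\sqrt{q_iq_k}\,M_{ik}\Big)^2\le\|B\|_2^2\sum_{i,k}q_i^2M_{ik}^2=\|B\|_2^2\,\Sigma.
\end{align}
Hence $\Sigma\le\|B\|_2^2$. Together with (\ref{split}) and (\ref{gauss}), this proves (\ref{mgf}).

\emph{Step 4: The tail bound.} For arbitrary $A$ and $t$, the matrix $\frac m{4t}A$ has operator norm at most $\frac14$ and squared Hilbert-Schmidt norm at most $\frac m{16}$. By Markov's inequality and (\ref{mgf}),
\begin{align}
\Pr(\bD>t)\le e^{-\frac m4}\,\E\big[e^{\frac m{4t}\bD}\big]\le e^{-\frac m4+\frac{cm}{16}}=e^{-\kappa_\infty m}.
\end{align}

\emph{Step 5: Optimality.} We use an estimate for the chi-squared tail.
\begin{lemma}
\label{stirling}
For real $d\ge1$, let $\gamma_d=-\frac1d\ln G_d(d)$. Then $\gamma_d$ is decreasing in $d$, and
\begin{align}
0<\gamma_d-\kappa_\infty-\frac{\ln(\pi d)}{2d}\le\frac{25}{6d^2}.
\end{align}
\end{lemma}
\begin{proof}
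See Appendix~\ref{A2}.
\end{proof}
Let the coordinates be independent with a common strictly sub-Gaussian law. Let $A$ be block diagonal with $d$ blocks of size $N\times N$, each having all entries equal to $\frac1N$. Then $\|A\|=1$ and $\|A\|_2^2=d$, so $t=d$ gives $m=d$. By the Central Limit Theorem, $\Pr(\bD>d)\to e^{-d\gamma_d}$ as $N\to\infty$. A bound $Ce^{-\kappa m}$ therefore forces $\kappa\le\gamma_d+\frac{\ln C}d$ for every $d$. Letting $d\to\infty$ gives $\kappa\le\kappa_\infty$.

\section{Proof of Proposition~\ref{prop2}}
\label{sec4}
We work in a slightly larger class of distributions. Let $\nu\ne0$ be a finitely supported positive measure on $\mathbb{R}$. Let $\by_\nu$ be the sum of a $N(0,\nu(\{0\}))$ variable and, for each atom $a\ne0$, a term $a(\bg_\alpha-\alpha)$ with $\alpha=\nu(\{a\})/a^2$, all terms being independent. Then $\by_\nu$ is centered with variance $\nu(\mathbb{R})$. Its cumulant generating function is
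\begin{align}
\label{cgf}
C_\nu(\zeta)=\zeta^2\int\!\!\int_0^1\frac{\tau\,d\tau}{1-a\tau\zeta}\,\nu(da).
\end{align}
We rely on two known results.
\begin{itemize}
\item Kwa\'snicki \cite[Corollary 1.2]{Kw} proved the following. Suppose that an infinitely divisible density has a L\'evy density $L$ such that $xL(x)$ and $xL(-x)$ are completely monotone on $(0,\infty)$. Then the $k$th derivative of its convolution with any nondegenerate Gaussian density changes sign exactly $k$ times, for every $k\ge0$. This applies to $\by_\nu$, for which $xL(\pm x)$ are nonnegative combinations of decaying exponentials. In particular, $\by_\nu$ is unimodal.
\item The Vysochanski\u{\i}-Petunin inequality \cite{Puk} states that if $\by$ has a unimodal density, $a\in\mathbb{R}$, $r>0$ and $\eta=\E[(\by-a)^2]/r^2$, then
\begin{align}
\label{VP}
\Pr(|\by-a|\ge r)\le\max\Big\{\frac{4\eta}9,\frac{4\eta-1}3\Big\}.
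\end{align}
\end{itemize}
We also need a comparison lemma. The threshold in part (ii) is the one proposed by Hallman \cite[Conjecture 4]{Hall}.
\begin{lemma}
\label{comp}
Let $v>1$, let $\nu$ be supported in $[-1,1]$ with mass at most $v$, and put $S(x)=\Pr(\by_\nu>x)$. Then
\begin{enumerate}
\item[(i)] $S$ is convex on $[1,\infty)$;
\item[(ii)] $S(x)\le\Pr(\bg_v>v+x)$ for $x\ge1+\sqrt{v+1}$;
\item[(iii)] $S(x)\le\dfrac{\E[(\bg_v-v-1)_+]}{2(x-1)}$ for $x>1$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{A3}.
\end{proof}

Let $A$ have eigenvalues $\lambda_i$. Put $x=\frac m2$, $a_i=\frac{m\lambda_i}t$ and $\nu=\frac12\sum_ia_i^2\delta_{a_i}$. Then $\frac m{2t}\bD$ has the law of $\by_\nu$, so $\Pr(\bD>t)=S(x)$. By (\ref{defs}) and the hypothesis on $A$,
\begin{align}
|a_i|\le1,\qquad\nu(\mathbb{R})\le\min\Big\{x,\frac d2\Big\}.
\end{align}
We must show that $S(x)\le e^{-2\kappa_dx}$. Letting $t\to\infty$ in (\ref{kd}) gives $\kappa_d\le\frac12$, so the bound $S(x)\le e^{-x}$ is always sufficient. There are four ranges of $x$.

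\begin{enumerate}
\item Let $x\ge3$, so that $1+\sqrt{x+1}\le x$. If $d\le2$, Lemma~\ref{comp}(ii) with $v\downarrow1$ gives $S(x)\le e^{-1-x}$. If $d\ge3$, apply it with $v=\min\{x,\frac d2\}$. For $m\ge d$ we obtain $S(x)\le G_d(m)\le e^{-\kappa_dm}$. For $m<d$, Lemma~\ref{stirling} gives
\begin{align}
S(x)\le G_m(m)=e^{-\gamma_mm}\le e^{-\gamma_dm}\le e^{-\kappa_dm}.
\end{align}

\item Let $0<x\le\frac53$. Use (\ref{VP}) with $a=-1$ and $r=1+x$. Then $\eta\le\frac1{1+x}$, and
\begin{align}
S(x)\le\frac{3-x}{3(1+x)}\le e^{-x}.
\end{align}
For the last step, both sides equal $1$ at $x=0$, and the logarithmic derivative of the fraction is $-\frac4{(3-x)(1+x)}\le-1$.

\item Let $\frac53\le x\le2$. Lemma~\ref{comp}(iii) with $v=2$ gives $S(x)\le\frac{5e^{-3}}{2(x-1)}$. This is at most $e^{-x}$, because $(x-1)e^{-x}$ increases on $[1,2]$ and the case $x=\frac53$ reads $e^{4/3}\ge\frac{15}4$, which is true.

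\item Let $2\le x\le3$. We first bound $\kappa_d$ from above. We have
\begin{align}
G_4(18)=12e^{-11},\qquad G_5(18)>33e^{-11.5},\qquad G_6(18)=85e^{-12}.
\end{align}
Hence $2\kappa_4\le0.95$ and $2\kappa_5\le0.9$. For every $d\ge6$, the first range applied to $A=I_6$ and $t=18$ gives $G_6(18)\le e^{-18\kappa_d}$, so $2\kappa_d\le0.84$. Thus $2\kappa_d\le b$ and $\nu(\mathbb{R})\le v$, with $b$ and $v$ as in the table below.

Let $T(y)=e^{-2.4b}(1-b(y-2.4))$ be the tangent line to $e^{-by}$ at $y=2.4$. Lemma~\ref{comp} gives $S(2)\le\frac12\E[(\bg_v-v-1)_+]$ and $S(3)\le\Pr(\bg_v>v+3)$. Evaluating these expressions, we find:
\begin{center}
\begin{tabular}{c|cc|cc|cc}
$d$&$v$&$b$&$S(2)\le$&$T(2)\ge$&$S(3)\le$&$T(3)\ge$\\\hline
$\le3$&$1.5$&$1$&$0.098$&$0.127$&$0.030$&$0.036$\\
$4$&$2$&$0.95$&$0.125$&$0.141$&$0.041$&$0.043$\\
$5$&$2.5$&$0.9$&$0.151$&$0.156$&$0.052$&$0.053$\\
$\ge6$&$3$&$0.84$&$0.175$&$0.177$&$0.062$&$0.066$
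\end{tabular}
\end{center}
Since $S$ is convex on $[2,3]$, it follows that $S(x)\le T(x)\le e^{-bx}\le e^{-2\kappa_dx}$.
\end{enumerate}

This proves HWI with the constant $\kappa_d$. For $A=I_d$ and $t\ge d$ we have $m=t$ and $\Pr(\bD>t)=G_d(t)$, so no larger constant is valid. For $d\le2$, all four ranges gave $S(x)\le e^{-x}$, whence $\kappa_1=\kappa_2=\frac12$. The matrix $I_d$ also satisfies the hypothesis with $d+1$ in place of $d$, whence $\kappa_{d+1}\le\kappa_d$.

Finally, let $d\ge25$. Lemma~\ref{stirling} gives $\gamma_d\le\gamma_{25}<\frac14$. The logarithmic derivative of the $\chi_d^2$ density is at most $-\frac14$ on $[2d,\infty)$. Therefore $G_d(t)\le G_d(d)e^{-(t-d)/4}\le e^{-\gamma_dt}$ for $t\ge d$. Hence $\kappa_d=\gamma_d$, and (\ref{asym}) follows from Lemma~\ref{stirling}.

\section{Concluding Remarks}
The optimal dimension-free constant in HWI is $\frac{1-\ln2}2$, and it is the same for every strictly sub-Gaussian law. For Gaussian vectors and matrices of rank at most $d$, the optimal constant is $\kappa_d$. The equality of variance and variance proxy in (\ref{ssg}) enters our proof through the third and fourth moments. We have not determined the optimal constant when the variance is smaller than the proxy.

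\appendices
\section{Proof of Lemma~\ref{tilt}}
\label{A1}
Write $F(s,u)=\ln\E[\varphi(\bx)]$, where $\varphi(x)=e^{ux-s(x^2-1)}$. By reflection and continuity, we may assume $u,s>0$. Put $z=\frac{u^2}{2s}$. Expanding (\ref{ssg}) at $u=0$ shows that $\E[\bx]=\E[\bx^3]=0$ and $\E[\bx^4]\le3$.

\emph{Comparison with a random sign.} A function $g$ with $g^{(4)}\ge0$ lies above the cubic polynomial that matches $g$ and $g'$ at $\pm1$. The first three moments of $\bx$ are those of a random sign, so we have the classical quadrature inequality $\E[g(\bx)]\ge\frac12(g(1)+g(-1))$.

Suppose that $\varphi^{(4)}(x)\le\beta_0+\beta_1e^{wx}$ for all $x$, where $\beta_0,\beta_1\ge0$ and $w>0$. Taking $g(x)=\frac{\beta_0}{24}x^4+\frac{\beta_1}{w^4}e^{wx}-\varphi(x)$ and using $\E[\bx^4]\le3$ and (\ref{ssg}), we get
\begin{align}
\label{quad}
\E[\varphi(\bx)]\le\cosh u+\frac{\beta_0+\beta_1J(w)}{12},\qquad J(w)=\frac{12(e^{w^2/2}-\cosh w)}{w^4}.
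\end{align}

\emph{Three elementary bounds.} We shall use
\begin{align}
(y^4-6y^2+3)e^{-y^2/2}&\le\frac38+\frac{21}8e^{-5y^2/2},&&y\in\mathbb{R},\label{e1}\\
J(w)&\le e^{3w^2/10},&&0<w^2\le12,\label{e2}\\
\ln\cosh u&\le\frac{u^2}2-\frac{u^4}{12(1+4u^2/15)},&&u\in\mathbb{R}.\label{e3}
\end{align}
If $y^2\le1$, then $y^4-6y^2+3\le3(1-y^2)^2\le3e^{-2y^2}$, which implies (\ref{e1}). On $y^2\ge1$, the left-hand side of (\ref{e1}) is largest at $y^2=5+\sqrt{10}$, where it is less than $0.35$.

For (\ref{e2}), let $r=w^2/2\le6$. Since $\cosh w\ge1+r+r^2/6$,
\begin{align}
J(w)\le\tilde J(r):=\frac{3(e^r-1-r)}{r^2}-\frac12=1+\sum_{j\ge1}\frac{3r^j}{(j+2)!}.
\end{align}
For $j\ge1$, the ratio of the $j$th Taylor coefficient of $\tilde J$ to that of $e^{3r/5}$ is $\frac{3(5/3)^j}{(j+1)(j+2)}$. This ratio is log-convex in $j$, is less than one at $j=1$, and tends to infinity. The coefficients of $e^{3r/5}-\tilde J(r)$ therefore change sign once, from positive to negative. After division by a suitable power of $r$, this difference is decreasing. It is thus enough to check $r=6$, where $\tilde J(6)<33<e^{3.6}$.

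For (\ref{e3}), use $\cosh u=\prod_{k\ge1}(1+b_ku^2)$ with $b_k=\frac4{\pi^2(2k-1)^2}$. Here $\sum b_k=\frac12$, $\sum b_k^2=\frac16$ and $\sum b_k^3=\frac1{15}$. By Jensen's inequality,
\begin{align}
\frac{u^2}2-\ln\cosh u=u^4\sum_k\int_0^1\frac{b_k^2\tau\,d\tau}{1+b_k\tau u^2}\ge\frac{u^4/12}{1+4u^2/15}.
\end{align}

\emph{The main estimate.} Assume $u^2\le3$, and put $y=\sqrt{2s}\,x-\sqrt z$. Then $\varphi(x)=e^{s+z/2}e^{-y^2/2}$, and
\begin{align}
\varphi^{(4)}(x)=4s^2e^{s+z/2}(y^4-6y^2+3)e^{-y^2/2}.
\end{align}
Completing a square gives $-\frac52y^2\le2\sqrt z\,y+\frac25z=2ux-\frac85z$. By (\ref{e1}), we can apply (\ref{quad}) with
\begin{align}
w=2u,\qquad\beta_0=\frac32s^2e^{s+z/2},\qquad\beta_1=\frac{21}2s^2e^{s+z/2-8z/5}.
\end{align}
By (\ref{e2}) and $s\le\frac14$, we have $J(2u)\le e^{12sz/5}\le e^{3z/5}$. Consequently,
\begin{align}
\E[\varphi(\bx)]\le\cosh u+s^2e^sR(z),\qquad R(z)=\frac78e^{-z/2}+\frac18e^{z/2}.
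\end{align}
Taking logarithms and using (\ref{e3}), we obtain, for $0<s\le\frac14$ and $u^2\le3$,
\begin{align}
\label{main}
F(s,u)\le\frac{u^2}2+s^2\Big(\frac{e^sR(z)}{\cosh u}-\frac{5z^2}{15+8sz}\Big).
\end{align}
The bound we want is $F(s,u)\le\frac{u^2}2+s^2(c-\frac{11}{12}z)$. We distinguish three cases. The uses of convexity in the second case and of a completed square in the third follow \cite{Sk}.

\begin{enumerate}
\item Let $z\le6$, which implies $u^2\le3$. We have $\cosh u\ge1+sz$, and $\frac{e^s}{1+sz}$ is convex in $s$. By (\ref{main}), it suffices to prove $U\le V$ on $[0,6]$, where
\begin{align}
U(z)=R(z)\max\Big\{1,\frac{e^{1/4}}{1+z/4}\Big\},\qquad V(z)=c-\frac{11}{12}z+\frac{5z^2}{15+2z}.
\end{align}
The function $U$ is log-convex, so it lies below its chords. Since $V''(z)=\frac{2250}{(15+2z)^3}\le\frac23$, the function $V$ lies at most $\frac1{12}$ below its chord on any interval of length one. It is therefore enough that $V-U\ge\frac1{12}$ at the integers, which the following values confirm.
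\begin{center}
\begin{tabular}{c|ccccccc}
$z$&$0$&$1$&$2$&$3$&$4$&$5$&$6$\\\hline
$U(z)\le$&$1.29$&$0.76$&$0.67$&$0.76$&$1.05$&$1.60$&$2.56$\\
$V(z)\ge$&$1.54$&$0.92$&$0.76$&$0.93$&$1.35$&$1.96$&$2.71$
\end{tabular}
\end{center}

\item Let $z>6$ and $u^2\le3$. Put $\sigma=u^2/12$, so that $s<\sigma\le\frac14$. We apply (\ref{main}) at the point $(\sigma,u)$, where the value of $z$ is $6$. Note that $R(6)<2.6$ and
\begin{align}
\cosh u\ge1+6\sigma+6\sigma^2+2.4\sigma^3\ge(1+5\sigma)(1+\sigma+0.6\sigma^2)\ge(1+5\sigma)e^\sigma.
\end{align}
The expression in parentheses in (\ref{main}) is thus at most $\frac{2.6}{1+5\sigma}-\frac{12}{1+3.2\sigma}$. This is at most $-5.5$, because the convex function
\begin{align}
2.6\,\frac{1+3.2\sigma}{1+5\sigma}+5.5(1+3.2\sigma)
\end{align}
equals $8.1$ at $\sigma=0$ and $11.98$ at $\sigma=\frac14$, and so stays below $12$. Hence $F(\sigma,u)\le q(\sigma)u^2/2$. Also $F(0,u)\le q(0)u^2/2$ by (\ref{ssg}). Since $F(\cdot,u)$ is convex and $q$ is affine, $F(s,u)\le q(s)u^2/2$.

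\item Let $u^2>3$. With $w=\frac u{1+2s}$, we have $ux-sx^2\le wx+sw^2$. By (\ref{ssg}), $F(s,u)\le s+\frac{u^2}{2(1+2s)}$. Moreover, $q(s)-\frac1{1+2s}=\frac{s(13-22s)}{12(1+2s)}>0$ and $c>\frac32$. Therefore
\begin{align}
cs^2+\frac{q(s)u^2}2-F(s,u)\ge\frac32s^2-s+\frac{s(13-22s)}{8(1+2s)}=\frac{s(1-4s)(5-6s)}{8(1+2s)}\ge0.
\end{align}
\end{enumerate}

\section{Proof of Lemma~\ref{stirling}}
\label{A2}
Let $v=\frac d2$. Binet's form of Stirling's formula reads $\Gamma(v)=\sqrt{2\pi}\,v^{v-1/2}e^{-v+\beta(v)}$, where $\beta$ is decreasing and $0<\beta(v)<\frac1{12v}$. For $w\ge0$, let $y(w)\ge2$ solve $y-\ln y=2-\ln2+w$. Changing the variable from $y$ to $w$ gives
\begin{align}
G_d(d)=\frac{v^v}{\Gamma(v)}\int_2^\infty e^{-v(y-\ln y)}\frac{dy}y=\frac{e^{-d\kappa_\infty-\beta(v)}}{\sqrt{\pi d}}\,\E\Big[\frac1{y(\bg_1/v)-1}\Big].
\end{align}
The expectation is less than one and increases with $v$. Since $y'=\frac y{y-1}\le2$, we have $y(w)-1\le1+2w$, and Jensen's inequality shows that the expectation is at least $(1+\frac2v)^{-1}$. Hence
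\begin{align}
\gamma_d=\kappa_\infty+\frac{\ln(\pi d)}{2d}+\frac{\epsilon_d}d,
\end{align}
where $\epsilon_d$ is decreasing and $0<\epsilon_d\le\frac1{12v}+\frac2v=\frac{25}{6d}$. The term $\frac{\ln(\pi d)}{2d}$ is also decreasing for $d\ge1$, which completes the proof.

\section{Proof of Lemma~\ref{comp}}
\label{A3}
The idea of reducing a tail comparison to the location of modes and inflection points comes from \cite{SB,RS,Hall}. We first locate these points.
\begin{lemma}
\label{shape}
Let $\nu$ be supported in $[a_0,\infty)$ with mass $V$. Let $N=\int a^{-2}\nu(da)\in(0,\infty]$, and let $p$ be the density of $\by_\nu$. If $N>2$, then $p'(x)\le0$ for $x\ge-a_0$. If $N>3$, then $p''(x)\ge0$ for $x\ge-a_0+\sqrt{V-(a_0)_+^2}$.
\end{lemma}
\begin{proof}
Let $k\in\{0,1\}$ and $N>k+2$. The characteristic function of $\by_\nu$ is $O(|\omega|^{-N})$, with Gaussian decay if $N=\infty$. Hence $p$ has $k+1$ continuous derivatives, all vanishing at infinity, and $p$ is smooth if $\nu(\{0\})>0$.

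By Kwa\'snicki's theorem, the convolution of $(-1)^kp^{(k)}$ with a centered Gaussian density is non-increasing to the right of a global maximum point. As the Gaussian variance tends to zero, these convolutions converge uniformly and their maximum points stay bounded. So $(-1)^kp^{(k)}$ has a global maximum point $x_k$, to the right of which it is non-increasing. It remains to bound $x_k$.

Let $p_a(x)=\E[p(x-a\bg_1)]$. Then $p_a+ap_a'=p$, and $p_a$ has $k+2$ continuous derivatives for each atom $a$ of $\nu$. By (\ref{cgf}), $C_\nu'(\zeta)=\int\frac\zeta{1-a\zeta}\nu(da)$. Fourier inversion turns this into
\begin{align}
\label{stein}
xp(x)=-\int p_a'(x)\,\nu(da).
\end{align}
From now on, all functions are evaluated at $x_k$. Since $p^{(k+1)}=0$ there,
\begin{align}
\label{rel}
p_a^{(k+1)}=-ap_a^{(k+2)},\qquad p_a^{(k)}=p^{(k)}+a^2p_a^{(k+2)}.
\end{align}
The measure $\varrho(da)=(-1)^{k+1}p_a^{(k+2)}\nu(da)$ is nonnegative. For $a\ne0$, this follows from (\ref{rel}), because $p_a^{(k)}$ is an average of values of $p^{(k)}$ and $x_k$ is a global extremum. For $a=0$, it is the second derivative test. A bar will denote the average with respect to $\varrho/\varrho(\mathbb{R})$.

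For $k=0$, equation (\ref{stein}) and its derivative give $x_0p=-\int a\,d\varrho$ and $p=\varrho(\mathbb{R})$. Hence $x_0=-\bar a\le-a_0$.

For $k=1$, equation (\ref{stein}) and its first two derivatives give
\begin{align}
x_1p=-Vp'-\int a^2d\varrho,\qquad p+x_1p'=\int a\,d\varrho,\qquad2p'=-\varrho(\mathbb{R}).
\end{align}
Here $p'<0$. Eliminating $p$ and $p'$ yields $x_1^2+2\bar ax_1+2\overline{a^2}=V$, and so $(x_1+\bar a)^2\le V-\bar a^2$. Since $\bar a\ge a_0$, we conclude that $x_1\le-a_0+\sqrt{V-(a_0)_+^2}$.
\end{proof}

Part (i) of Lemma~\ref{comp} follows by applying Lemma~\ref{shape} to $\nu+\epsilon\delta_0$ with $a_0=-1$ and letting $\epsilon\downarrow0$.

For the other two parts, consider smooth functions $\phi$ that vanish on $(-\infty,1]$ and are of one of two types. For type I, $\phi'$ is nonnegative with compact support in $(1+\sqrt{v+1},\infty)$. For type II, $\phi''$ is nonnegative with compact support in $(1,\infty)$. We show that for both types
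\begin{align}
\label{test}
\E[\phi(\by_\nu)]\le\E[\phi(\bg_v-v)].
\end{align}

The derivative of $\E[\phi(\by_{\nu+\epsilon\delta_0})]$ with respect to $\epsilon>0$ is $\frac12\E[\phi''(\by_{\nu+\epsilon\delta_0})]$. This is clearly nonnegative for type II. For type I, it is nonnegative by an integration by parts and Lemma~\ref{shape}. We may therefore assume that $\nu$ has mass exactly $v$.

For $-1\le\theta\le1$, let $\nu_\theta$ be the image of $\nu$ under $a\mapsto\max\{a,\theta\}$. Then $\nu_{-1}=\nu$, and $\by_{\nu_1}$ has the law of $\bg_v-v$. For imaginary $\zeta$, the function $\theta\mapsto C_{\nu_\theta}(\zeta)$ is Lipschitz. Except at finitely many $\theta$, (\ref{cgf}) gives
\begin{align}
\frac\partial{\partial\theta}C_{\nu_\theta}(\zeta)=\nu([-1,\theta])\,\zeta^3\int_0^1\frac{\tau^2\,d\tau}{(1-\theta\tau\zeta)^2}.
\end{align}
Write $\phi''(y)=\int e^{i\omega y}\psi(\omega)d\omega$ with a Schwartz function $\psi$. Then $\E[\phi(\by_{\nu_\theta})]=\int\omega^{-2}(1-e^{C_{\nu_\theta}(i\omega)})\psi(\omega)d\omega$. Differentiating under the integral sign,
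\begin{align}
\label{der}
\frac d{d\theta}\E[\phi(\by_{\nu_\theta})]=\nu([-1,\theta])\int_0^1\tau^2\,\E[\phi'''(\by_{\nu_\theta}+\theta\tau\bg_2)]\,d\tau.
\end{align}

Fix $b=\theta\tau\ne0$, and let $p$ be the density of $\by_{\nu_\theta}+b\bg_2$. This variable has the law of $2b+\by_{\nu_\theta+2b^2\delta_b}$. The measure $\nu_\theta+2b^2\delta_b$ has mass $v+2b^2$, and its value of $N$ is at least $v+2>3$. We apply Lemma~\ref{shape} according to the sign of $b$.
\begin{enumerate}
\item If $b>0$, take $a_0=b$. Then $p'\le0$ on $[b,\infty)$, and $p''\ge0$ on $[b+\sqrt{v+b^2},\infty)$.
\item If $b<0$, take $a_0=-1$. Then $p'\le0$ on $[2b+1,\infty)$, and $p''\ge0$ to the right of the point $2b+1+\sqrt{v+2b^2}$, which is at most $1+\sqrt v$.
\end{enumerate}
In both cases, $p'\le0$ on $[1,\infty)$ and $p''\ge0$ on $[1+\sqrt{v+1},\infty)$. The expectation on the right-hand side of (\ref{der}) equals $\int\phi'p''\ge0$ for type I and $-\int\phi''p'\ge0$ for type II. Integrating over $\theta$ proves (\ref{test}).

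Approximating the indicator of $(x,\infty)$ by functions of type I gives part (ii). Approximating $(y-1)_+$ by functions of type II gives $\E[(\by_\nu-1)_+]\le\E[(\bg_v-v-1)_+]$. By the convexity in part (i),
\begin{align}
2(x-1)S(x)\le\int_1^{2x-1}S(y)\,dy\le\E[(\by_\nu-1)_+],
\end{align}
and part (iii) follows.

\begin{thebibliography}{99}
\bibitem{HW} D.~L. Hanson and F.~T. Wright, ``A bound on tail probabilities for quadratic forms in independent random variables,'' \emph{Ann. Math. Statist.}, vol.~42, pp.~1079--1083, 1971.
\bibitem{RV} M.~Rudelson and R.~Vershynin, ``Hanson-Wright inequality and sub-gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, no.~82, 2013.
\bibitem{Giraud} C.~Giraud, \emph{Introduction to High-Dimensional Statistics}, 2nd ed. CRC Press, 2021.
\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, pp.~1302--1338, 2000.
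\bibitem{Mosh} K.~Moshksar, ``Refining concentration bounds for Gaussian quadratic chaos with applications,'' arXiv:2412.03774.
\bibitem{HKZ} D.~Hsu, S.~M. Kakade and T.~Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, vol.~17, no.~52, 2012.
\bibitem{Sk} M.~Sk\'orski, ``A sharp Hanson-Wright inequality by diagonal tilting,'' arXiv:2612.51047.
\bibitem{SB} G.~J. Sz\'ekely and N.~K. Bakirov, ``Extremal probabilities for Gaussian quadratic forms,'' \emph{Probab. Theory Related Fields}, vol.~126, pp.~184--202, 2003.
\bibitem{RS} F.~Roosta-Khorasani and G.~J. Sz\'ekely, ``Schur properties of convolutions of gamma random variables,'' \emph{Metrika}, vol.~78, pp.~997--1014, 2015.
\bibitem{Hall} E.~Hallman, ``Extremal bounds for Gaussian trace estimation,'' arXiv:2411.15454.
\bibitem{Kw} M.~Kwa\'snicki, ``A new class of bell-shaped functions,'' \emph{Trans. Amer. Math. Soc.}, vol.~373, pp.~2255--2280, 2020; arXiv:1710.11023.
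\bibitem{Puk} F.~Pukelsheim, ``The three sigma rule,'' \emph{Amer. Statist.}, vol.~48, pp.~88--91, 1994.
\end{thebibliography}
\end{document}
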